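# Magic: the Gathering is Harder than Arithmetic from the First Turn

Claude

*Autonomous unpublished manuscript*

**Abstract.** The published undecidability results for *Magic: the Gathering* concern specially built positions, which nobody has a strategic reason to build. We ask whether such positions can be forced on a player in a game that starts from shuffled decks. We assume that there is no time limit and that a player may not prolong a turn for ever by optional actions.

We give two 60-card Legacy decks, one with a sideboard, whose matchup is a draw under perfect play. One of the players cannot hold this draw by any computable, arithmetic or even hyperarithmetic strategy. Against each such strategy her opponent has a reply that never risks losing. It wins with certainty if her strategy is pure, and with probability as close to 1 as he likes if it is randomised. If the active player is the one who must stop when both players prolong a turn, then every strategy of hers that never loses computes Kleene's $\mathcal O$.

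## 1 Introduction

### 1.1 Background

*Magic: the Gathering* (*Magic* for short) is a card game in which each player brings a deck of their own design. Churchill, Biderman, and Herrick [6] showed that the outcome of a position can be undecidable. Biderman [3] showed that deciding who wins a position is at least as hard as $\emptyset^{(\omega)}$, the theory of arithmetic.

Both papers supply a legal deck that can reach the hard positions. However, the player who builds them has unlimited mana and a helpless opponent, and could simply win. Biderman remarks that there is little reason to carry out the construction except to delay the game [3, Section 4]. These results therefore leave room for a program that plays perfectly from the first turn and never meets a hard position.

**Question.** Can building a computer be an optimal way to play *Magic*, and can the opponent be forced to face it?

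The answer to both parts is yes. Section 2 lists decks for two players, Alice and Bob, and states a *loop convention* that formalises the rule against endless optional loops. The following theorems concern one untimed game between these decks under that convention. The game begins with the opening shuffle, and either player may go first. A strategy is *safe* if it loses with probability zero against every opposing strategy.

**Theorem 1.** *Each player has a safe strategy, so the matchup is a draw.*

**Theorem 2.** *Let $A\subseteq\mathbb N$ fail to compute some hyperarithmetic set. For every $A$-computable strategy $\sigma$ for Alice and every $\varepsilon>0$, Bob has a safe pure strategy that beats $\sigma$ with probability at least $1-\varepsilon$. If $\sigma$ is pure, he has one that beats it with certainty.*

Theorem 2 applies to every hyperarithmetic $A$, since such a set does not compute its own jump. A program with random bits and an oracle for arithmetic thus cannot guarantee Alice any positive chance of survival.

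**Theorem 3.** *If Alice has a safe $A$-computable strategy, then $A$ computes Kleene's $\mathcal O$.*

Only Theorem 3 depends on the clause of the convention that makes the active player stop when both players prolong a turn.

### 1.2 Previous Work

Rabin (1957) [10] gave an abstract game with computable rules that can be won, but not by a computable strategy. For *Magic*, Yin and Churchill (2024) [13] extended [6] to a programming language that takes input from the players.

Nicolosi, Pisciotta, and Bresolin (2026) [9] proved that it is $\Pi^1_1$-complete to decide whether a computable *Yu-Gi-Oh!* strategy wins from a given state, assuming finitely many actions per turn. Bolan and Tsevas (2026) [4] proved that winning in infinite chess with finitely many pieces is $\Pi^1_1$-complete. They also gave, for each hyperarithmetic set, a position whose winning strategies all compute that set. In these results on card games and chess, the reduction chooses the position.

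Several of our tools are borrowed. Editing creature types to program **Rotlung Reanimator** comes from Churchill's constructions [6]. Our clocks follow the Waterfall Model of ais523 [1], and we know the combination of that card with **Hungry Lynx** and **Noxious Ghoul** from informal work on this model in the *Magic* community. That community has also used such machines to deal Busy Beaver amounts of damage with a stacked deck against a passive opponent. Naming a number by repeating an optional action is taken from [3]. Letting one player prepare a position while the other picks a side is the pie rule, familiar from Hex.

### 1.3 Our Contribution

We go beyond the bound $\emptyset^{(\omega)}$ in a single matchup, with no prepared position, favourable shuffle or cooperation. Bob's strategies in Theorem 2 are safe, so he is playing optimally when he builds his computer.

The main obstacle is Theorem 1. Bob's cards let him build arbitrary machines, and Alice must survive all of them, including those we did not intend. We arrange that Bob can build only once, and that Alice can then take either side of what he has built. Determinacy gives her a safe side without any analysis of the machine.

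### 1.4 Overview

Section 2 gives the conventions and the decks. Section 3 proves Theorem 1, and Section 4 proves Theorems 2 and 3. Section 5 discusses real play and Section 6 lists open questions. An introduction to the rules can be found in [3, Appendix A].

## 2 Preliminaries

A player's *view* is everything that player has observed so far. A *strategy* assigns a distribution on the legal options to each view at which the player has a decision. It is *pure* if it never randomises, and *$A$-computable* if its probabilities can be computed to any precision with oracle $A$. Both deck lists are known.

We do not assume the conjecture of [6] that all of *Magic* has computable transitions. We only enumerate plays in which Bob follows the explicit procedure of Section 4.

### 2.1 Endless Play

Under the rules [12], a loop of mandatory actions is a draw, but a player who maintains a loop by optional actions must eventually stop. A loop across turns that both players choose to maintain is a draw.

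An *optional action* will mean casting a spell, activating an ability, or accepting an effect that says "may". Our **loop convention** scores an infinite play as follows.

1. If it has infinitely many turns, it is a draw.
2. If some turn never ends and neither player takes infinitely many optional actions in it, it is a draw.
3. If exactly one player takes infinitely many, that player forfeits the game.
4. If both do, the active player forfeits.

The proofs of Theorems 1 and 2 are unchanged if case 4 is scored as a draw.

### 2.2 The Decks

| Alice | Bob | Bob's sideboard (one of each) |
|---|---|---|
| 4 Aminatou, the Fateshifter | 1 Divergent Growth | Rotlung Reanimator, Hungry Lynx |
| 1 Ivory Mask | 1 Early Harvest | Noxious Ghoul, Turntimber Ranger |
| 1 Green Sun's Zenith | 1 Reiterate | Muscle Sliver, True Believer |
| 1 Yavimaya, Cradle of Growth | 1 Wish | Magus of the Moat, Ali from Cairo |
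| 19 Plains | 1 Green Sun's Zenith | Emberwilde Caliph, Skyknight Vanguard |
| 17 Island | 1 Guile | Croaking Counterpart, Artificial Evolution |
| 17 Swamp | 54 Wastes | Battlegrowth, Donate, Disenchant |

We paraphrase the card texts, beginning with the main decks.

- **Aminatou** (WUB) is a legendary planeswalker with loyalty 3. Her +1 ability draws a card and puts a card from hand on top of the library. Her −1 exiles another permanent you own and returns it at once under your control. With two players, her −6 exchanges control of all other nonland permanents. We call this the *swap*.
- **Ivory Mask** (2WW) is an enchantment that gives its controller shroud, so that player cannot be targeted.
- **Green Sun's Zenith** (XG) is a sorcery that fetches a green creature from the library and is then shuffled into the library.
- **Yavimaya** is a land that makes every land a Forest in addition to its other types. **Wastes** is a basic land that produces colourless mana.
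- **Divergent Growth** (G) is an instant that lets your lands produce any colour until end of turn.
- **Early Harvest** (1GG) is an instant that untaps target player's basic lands.
- **Reiterate** (1RR) is an instant that copies an instant or sorcery spell, with new targets if desired. For three more mana it returns to hand.
- **Wish** (2R) is a sorcery that lets you play one card from your sideboard this turn.
- **Guile** (3UUU) is a blue creature that is shuffled into its owner's library when it is put into a graveyard. Its other abilities concern blocking and countering spells.

The sideboard has ten creatures. None has haste or an activated ability.

| Card | Type and size | Abilities |
|---|---|---|
| **Rotlung Reanimator** | Zombie Cleric 2/2 | Whenever it or another Cleric dies, create a 2/2 Zombie. |
| **Hungry Lynx** | Cat 2/2 | Whenever a Rat dies, put a +1/+1 counter on each Cat you control. At the beginning of your end step, target opponent creates a 1/1 Rat with deathtouch. Your Cats have protection from Rats. |
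| **Noxious Ghoul** | Zombie 3/3 | Whenever it or another Zombie enters, all non-Zombies get −1/−1 until end of turn. |
| **Turntimber Ranger** | Ally (among other types) 2/2 | Whenever it or another Ally you control enters, you may create a 2/2 Wolf. If you do, put a +1/+1 counter on the Ranger. |
| **Muscle Sliver** | Sliver 1/1 | All Slivers get +1/+1. |
| **True Believer** | Human Cleric 2/2 | You have shroud. |
| **Magus of the Moat** | Human Wizard 0/3 | Creatures without flying cannot attack. |
| **Ali from Cairo** | Human 0/1 | Damage that would reduce your life below 1 reduces it to 1 instead. The damage is still dealt. |
| **Emberwilde Caliph** | Djinn 4/4 | Flying, trample. It attacks each combat if able. Whenever it deals damage, you lose that much life. |
| **Skyknight Vanguard** | Human Knight 1/2 | Flying. Whenever it attacks, create a 1/1 Soldier, tapped and attacking. |

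The other five sideboard cards are tools.

- **Croaking Counterpart** creates a token copy of a non-Frog creature, except that the copy is a 1/1 green Frog. In particular, Frog is its only creature type. The card has a flashback cost that includes blue mana.
- **Artificial Evolution** replaces one creature type by another throughout a permanent's text and type line. We call this *hacking*.
- **Battlegrowth** puts a +1/+1 counter on a creature.
- **Donate** gives target player control of one of your permanents.
- **Disenchant** destroys an artifact or enchantment.

Call the turn in which Bob casts Divergent Growth the *window*.

**Lemma 4.** *Bob casts no spell before Yavimaya is played, and there is at most one window. Outside the window he can cast only Early Harvest and the Zenith, which affect neither nonland permanents nor life totals. Until the window ends, no creature attacks and both players have 20 life.*

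*Proof.* All of Bob's spells need coloured mana, and Yavimaya gives him only green. Wish, Reiterate, Guile and the flashback of Counterpart need other colours, so they can be cast only in a window. Nothing returns Divergent Growth from the graveyard, and nothing puts a sideboard card into a hand or library. Neither main deck has a green creature, so a Zenith never finds anything.

Hence there are no creatures before the window, and those that enter during it cannot attack in that turn. With these cards, life totals change only through combat damage and the Caliph triggers it causes. ∎

## 3 Holding the Draw

*Proof of Theorem 1.* We treat Bob first. He keeps his opening hand, and after each of his first 52 draws he plays a Wastes. This is possible because he then holds eight cards and has only six nonlands. After his 53rd draw his library is empty, he controls 52 Wastes, and his eight cards include all six nonlands. We then call him *ready*.

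A ready Bob can end his turn by discarding Guile. It becomes his library, and he is ready again after his next draw. Alice's cards cannot harm him, so doing this for ever is safe.

Alice's strategy has three stages.

**Preparing.** She keeps her opening hand. After each of her first 52 draws she plays a basic land if she holds one. Only seven of her cards are not basic lands, so she never discards.

After her 50th draw she has seen 57 cards and played 50 basic lands. She therefore holds an Aminatou and can cast it. She uses its +1 ability on this turn and the next two, each time putting back the card she drew. Her library is nonempty on all three occasions, and the loyalty reaches 6.

After her 53rd draw she plays Yavimaya and casts the Zenith with $X=0$. On every later turn she draws the Zenith and casts it again, so she never runs out of cards.

**Waiting.** If Bob never opens the window, Alice does not lose. During the window she takes no optional actions beyond her routine with the Zenith, so she does not forfeit if it never ends. If it ends, she has 20 life by Lemma 4. None of Bob's cards can remove her lands or touch her hand or library. Only an attack could harm Aminatou.

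**Choosing a side.** In the first main phase of her next turn, Alice casts the Zenith and Ivory Mask. Consider the nonland permanents other than Aminatou. Let $Y$ be those she controls, including the Mask, and let $X$ be those Bob controls. All are untapped.

Let $G$ be the game in which one player controls $Y$ and the other controls $X$. Both have 20 life, and there are no lands, hands or draws. It starts in the first main phase of the $Y$-player, whose creatures have been under that player's control since the turn began.

The game $G$ has perfect information and no chance. Under the loop convention, the set of plays that the $Y$-player loses is Borel. By Borel determinacy [8], either the $Y$-player has a strategy that never loses, or the $X$-player has one that always wins.

In the first case Alice is already at the start of $G$ as the $Y$-player.

In the second case she swaps immediately. The swap triggers nothing and changes no creature's size. She cannot attack this turn, since she has only just gained her creatures. Apart from attack triggers, the only ability in the card pool that is triggered by the progress of a turn is the Lynx's end-step ability. Her Lynxes have no legal target, because Bob now controls the Mask. So nothing happens to $X$ or $Y$ before Bob's first main phase. That moment is the start of $G$, with Alice as the $X$-player.

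In either case Alice follows her strategy for $G$ and never uses Aminatou again. We check that the differences between the real game and $G$ cannot hurt her.

- Land plays, discards, mana abilities, the spells allowed by Lemma 4 and Guile's return to the library do not affect $G$. They add only finitely many optional actions to each turn.
- Bob may run out of cards, but Alice does not.
- In the first case Bob may attack Aminatou. Alice treats this as an attack on herself in $G$. The possible blocks, the amounts of damage and the triggers are the same. Bob's life total is therefore as in $G$, and hers is at least as large as in $G$.

Thus Alice never loses. ∎

## 4 Beating Every Hyperarithmetic Strategy

Bob will build a board with two sides, whose controllers we call the *leader* L and the *follower* F. Alice decides which she is, so the board must test both.

### 4.1 Referees

A *referee* is a total computable function $\rho$ from finite sequences of positive integers to

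$$\{\text{ask L},\ \text{ask F},\ \text{L wins},\ \text{F wins},\ \text{draw}\}.$$

Starting from the empty sequence, the player who is asked appends a number. This continues until $\rho$ returns one of the three *verdicts*.

A *program* has finitely many registers holding natural numbers, one of which is called $\mathit{In}$. Each instruction $q$ tests a register $r(q)$. If that register is zero, the program takes the *branch* $(q,0)$. Otherwise it decrements the register and takes the branch $(q,1)$. A branch adds a fixed nonnegative vector to the registers and names the next instruction. It may also ask one player for a positive integer, which is added to $\mathit{In}$.

**Lemma 5.** *One program with 13 registers and 43 instructions runs every referee. Its initial register values are computable from an index of the referee. Each verdict is an instruction that loops to itself.*

*Proof.* Korec [7] gives a register machine $U$ with 8 registers and 22 instructions, each an increment or a test as above (see also [2, Section 2.1]). There is a computable $g$ such that $U$, on inputs $g(e)$ and $x$, computes $\varphi_e(x)$.

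Add registers $E,S,T,Z$ and $\mathit{In}$. Register $Z$ stays zero, so an increment can be written as a test of $Z$. Register $S$ codes the sequence of numbers named so far. It starts at 1, and appending $m$ replaces $S$ by $2^mS+1$. Register $E$ holds $g(e)$, where $\varphi_e$ maps the code of a sequence to the value of $\rho$, written as a number from 0 to 4.

The program repeats these steps.

1. Copy $E$ and $S$ into the input registers of $U$, restoring each through $T$ (4 instructions).
2. Run $U$ (22 instructions).
3. Clear its seven registers other than the output (7 instructions).
4. Count the output down, and either ask a player or go to a verdict (4 instructions).
5. While counting $\mathit{In}$ down, double $S$ through $T$. Then add 1 to $S$ (3 instructions).

The verdicts are three more tests of $Z$. ∎

### 4.2 The Board

Call the 13 registers and 86 branches *clocks*. *Magic* has over 200 creature types, so we can give each clock its own, avoiding Wall and all types mentioned on our cards. Each clock is represented by one token of its type.

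For an instruction $q$ and register values $v$, put

$$z_c(q,v)=\begin{cases}2&c=(q,1),\\ 3&c=(q,0),\\ 5&c\text{ is any other branch},\\ 4v_c+1&c=r(q),\\ 4v_c+5&c\text{ is any other register.}\end{cases}$$

The board *shows $(q,v)$ with slack $s\ge0$* if each clock $c$ has toughness $z_c(q,v)+s$.

Suppose that the program takes the branch $b=(q,e)$ from $(q,v)$. Let $u$ be the register values just after the test and any decrement. Let $(q',v')$ be the next configuration, before any input is added. For each clock $c\ne b$ define

$$y_c=\begin{cases}4u_c+2+e&c\text{ is a register},\\ z_c(q,v)-2&c\text{ is a branch and }e=1,\\ z_c(q,v)-1&c=(p,1)\text{ for some }p\text{, and }e=0,\\ z_c(q,v)-3&c=(p,0)\text{ for some }p\text{, and }e=0.\end{cases}$$

This will be the toughness of $c$ at the moment when $b$ dies. Put

$$s_b=10-z_b(q',v')\in\{5,7,8\},\qquad d(b,c)=z_c(q',v')+s_b-y_c .$$

These numbers do not depend on $v$, because $v'-u$ is fixed by $b$. Also $d(b,c)>0$. For a branch $c$ we have $y_c\le4$. For a register we have $y_c\le4u_c+3$ and $z_c(q',v')\ge4u_c+1$.

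In what follows, a *copy* is a Frog made by Croaking Counterpart. We use three kinds of hacked copy.

- $\mathrm{Rotlung}(a,c)$ creates a 2/2 of type $c$ whenever a creature of type $a$ dies.
- $\mathrm{Lynx}(a,c)$ puts a +1/+1 counter on each creature of type $c$ on its own side whenever a creature of type $a$ dies.
- $\mathrm{Sliver}(c)$ gives creatures of type $c$ +1/+1.

The first two notice deaths on both sides.

**The leader's side** has:

- twenty Caliphs, namely the card and 19 copies hacked from Frog to Djinn, all raised to 12/12 by counters;
- 11 of $\mathrm{Lynx}(b,\text{Djinn})$ for every branch $b$ except those of the verdict "draw";
- the Vanguard, with Soldier hacked to Frog;
- the Ranger card, with both Ally and Wolf hacked to Frog;
- the Believer and Magus cards, with Human hacked to Frog;
- the Rotlung, Lynx and Sliver cards, with Zombie, Cat and Sliver respectively hacked to Frog. These three play no further role, except that Frogs get +1/+1.

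**The follower's side** has:

- Ali, raised to toughness 12 by counters;
- 11 of $\mathrm{Lynx}(b,\text{Human})$ for every branch $b$ except those of the verdict "L wins";
- the Ghoul, with Zombie hacked to Frog, and a copy of the Believer;
- for each clock $c$, a copy of the Magus hacked from Frog to $c$, and one $\mathrm{Rotlung}(c,c)$;
- 2 of $\mathrm{Sliver}(r)$ for each register $r$, and 8 of $\mathrm{Sliver}(b)$ for each branch $b$;
- 2 of $\mathrm{Lynx}(r,(p,1))$ for each register $r$ and instruction $p$;
- $d(b,c)$ of $\mathrm{Lynx}(b,c)$ for each branch $b$ and clock $c\ne b$;
- 4 of $\mathrm{Lynx}(\text{Ally},\mathit{In})$.

**Each side** also has a copy of the Ranger with Wolf hacked to Ally, and one $\mathrm{Rotlung}(b,\text{Ally})$ for the branch $b$ that asks that side's player.

The clocks are given counters so that the board shows the initial configuration with slack 8. This is possible because, without counters, a branch has toughness 9 and a register has toughness 3.

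Every creature other than the clocks, the Caliphs, Ali and the Vanguard is a Frog. Both players have shroud, so the Lynxes do nothing at end steps. Only the Caliphs and the Vanguard can be declared as attackers.

### 4.3 Building the Board

**Lemma 6.** *From an index of a referee, Bob can compute a way to play with the following result. Unless Alice loses first, the game reaches a combat in which this board is intact, both players have 20 life, and the leader attacks the follower with all twenty Caliphs.*

We call it the *decisive combat*.

*Proof.* Bob becomes ready as in Section 3 and waits for Yavimaya. Alice has no other source of green mana, and without the Zenith her library shrinks with every draw step. So she either plays Yavimaya or loses. Once played, it stays, since Aminatou's −1 returns it immediately.

In the first main phase in which he is ready and Yavimaya is present, Bob does the following. Alice cannot interfere, because she can do nothing at instant speed except make mana.

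1. He casts Divergent Growth and then Wish. He copies Wish with Reiterate, which he always buys back.
2. Leaving the original Wish on the stack, he uses the copy to Disenchant the Mask if it is on the battlefield.
3. He casts Early Harvest on himself and copies it. This has cost at most 21 mana so far. Each further copy costs 6 and untaps 52 lands, so he makes as much mana of each colour as he will need.
4. He copies Wish enough times to reach his whole sideboard.
5. He casts Rotlung Reanimator, then the Ghoul, then the other eight creatures. The Ghoul's trigger resolves while only Zombies are present.
6. He casts Croaking Counterpart, Artificial Evolution, Battlegrowth and Donate, in that order, copying each as often as the board requires. He gives Alice the follower's side, with its Believer last.

He declines all Ranger triggers during this turn. Nothing enters or dies once the hacking has begun. On this turn and every later one he casts his Zenith with $X=0$, so he never runs out of cards.

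Alice owns none of the creatures, so her only way to affect them before an attack is the swap. She can swap at most once per turn, since she can keep only one Aminatou and a new one has loyalty 3.

If Bob ever starts a turn as leader, he attacks Alice with the Caliphs and the Vanguard. To prevent this, Alice must swap on her first turn after the window. On her second turn she either swaps before combat, which makes Bob the leader again, or is forced to attack him with the Caliphs. ∎

### 4.4 Running the Board

If the Vanguard attacks in the decisive combat, a Frog enters on the leader's side. This triggers the Ghoul and the Ranger card. The leader is the active player, so the Ghoul's trigger resolves first. Every non-Frog then on the battlefield gets −1/−1. We call this a *tick*.

All consequences of the tick resolve before the Ranger's trigger. The leader then chooses between making another Frog, which causes another tick, and *stopping* for good. We count not attacking with the Vanguard as stopping at once. The Vanguard dies at the second tick, and this triggers nothing.

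**Lemma 7.** *As long as the ticks continue, the board runs the program, however the players order their triggers. A player who is asked for a number can name any positive integer, and can avoid naming one only by taking infinitely many optional actions. Ali survives unless the verdict is "L wins", and the Caliphs survive unless it is "draw". In those two cases, respectively, they die after finitely many further ticks.*

*Proof.* Suppose that the board shows $(q,v)$ with slack $s$ and there are no Allies. The first $s$ ticks kill no clock. We count ticks from that point.

If $v_{r(q)}>0$, then $(q,1)$ has toughness 2 and all other clocks have more. So $(q,1)$ alone dies at the second tick, and each other clock $c$ then has toughness $y_c$.

If $v_{r(q)}=0$, then $r(q)$ alone dies at the first tick. It is replaced by a token of toughness 4, and every branch $(p,1)$ gets two counters. Now $(q,0)$ has toughness 2 and all other clocks have more. So $(q,0)$ alone dies at the third tick, and again each other clock $c$ has toughness $y_c$.

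In both cases the branch $b$ that dies is the one the program takes. It is replaced by a token of toughness $10=z_b(q',v')+s_b$, and each other clock $c$ gets $d(b,c)$ counters. The board now shows $(q',v')$ with slack $s_b$. No death both replaces a clock and puts counters on it, so the order of the triggers is irrelevant.

If $b$ asks a player, that player also receives a 2/2 Ally. Their Ranger copy offers another Ally each time one enters, so they end with any number $m\ge1$ of their choice. All these Allies die two ticks later and put $4m$ counters on $\mathit{In}$. Since $s_b\ge5$, no clock dies in the meantime. The board then shows the configuration with $m$ added to $\mathit{In}$, with slack $s_b-2$.

At most $8+3=11$ ticks pass before the first death of a branch, or between two successive ones. Ali and the Caliphs start at toughness 12 and get 11 counters at each such death, so they survive. At the verdicts "L wins" and "draw" the program loops, and Ali or the Caliphs, respectively, receive no more counters. ∎

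**Lemma 8.** *Bob can play the decisive combat and the rest of the game so that the following hold.*

*(a) If Alice leads and stops without having reached "L wins" or "draw", she loses.*

*(b) If Bob leads and the verdict is "L wins", he wins.*

*(c) If the verdict is "draw", Bob does not lose.*

*Proof.* As follower, Bob does not block. As leader, he ticks until Ali or the Caliphs die and then stops. The follower has no creature that can block a flyer. The twenty Caliphs always have the same size, with power equal to toughness. They therefore either die together or deal at least 20 damage.

If Alice leads and both Ali and the Caliphs are alive, the damage leaves Bob at 1 life. The Caliphs' triggers then cost Alice at least 20 life. This proves (a).

In (b) Ali is dead, and Alice loses to the damage before those triggers resolve.

In (c) Ali is alive. If Alice leads and stops while the Caliphs live, she loses as before. If she ticks for ever, she forfeits. Otherwise the Caliphs and the Vanguard are dead, and the single attacking Frog deals at most 2 damage. No flyer can appear again, and the Magus card cannot be removed, so there are no more attacks. Bob declines all optional effects and recasts his Zenith for ever. ∎

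### 4.5 The Examination

The following fact is classical; compare Chaitin [5]. We write $H{\restriction}N$ for the first $N$ bits of a set $H$.

**Lemma 9.** *Let the sets $S_N\subseteq\{0,1\}^N$ be uniformly computably enumerable in $A$ and of bounded size. If $H{\restriction}N\in S_N$ for all $N$, then $A$ computes $H$.*

*Proof.* Let $k$ be the largest size that occurs infinitely often, and let $N_0$ be such that no larger size occurs beyond it. By waiting for $k$ elements to appear, $A$ computes levels $N_0<N_1<N_2<\cdots$ together with the complete sets $S_{N_j}$ for $j\ge1$. The infinite sequences whose prefixes at these levels lie in these sets are the paths through an $A$-computable binary tree. There are at most $k$ of them, and $H$ is one. So $H$ is an isolated path and is computable from $A$. ∎

*Proof of Theorem 2.* Let $H$ be hyperarithmetic and not computable from $A$. Both $H$ and its complement are $\Sigma^1_1$. By the normal form theorem [11], there are uniformly computable trees $T_{n,i}$ of sequences of positive integers such that $T_{n,i}$ has an infinite path exactly when $H(n)=i$.

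An *examination* of a candidate goes as follows, with all messages coded by positive integers.

1. The examiner names $N$.
2. The candidate names a binary string $w$, and loses if its length is not $N$.
3. The examiner either accepts or challenges some $n<N$.
4. After a challenge they name numbers alternately. The candidate builds a sequence in $T_{n,w(n)}$ and the examiner builds one in $T_{n,1-w(n)}$. The first to leave their tree loses.

Bob's referee has L examine F. If L accepts, then F examines L. If F also accepts, the verdict is "draw". One of the two trees in a challenge has no infinite path, so a verdict is always reached after finitely many numbers.

Bob builds the board for this referee and plays as in Lemma 8, ordering his triggers in a fixed computable way. As candidate he answers $H{\restriction}N$. As examiner he accepts the correct string and otherwise challenges a wrong bit. In any challenge his tree has an infinite path, which he follows.

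The verdict is thus never against him. He also takes only finitely many optional actions in each turn, so Alice forfeits if she prolongs the combat for ever. By Lemmas 6–8 his strategy is safe, however he chooses $N$. Moreover, he wins unless Alice answers his number $N$ with $H{\restriction}N$.

It remains to choose $N$. Let $h$ be a view at which Bob is about to name it, and let $p_h$ be the probability of $h$ against $\sigma$. If $p_h=0$, his choice is arbitrary. Otherwise let $\mu_N(w)$ be the probability that $h$ occurs and Alice answers $w$, supposing that Bob names $N$ at $h$.

Only finitely many histories agree with $h$, since all that Bob has not seen is the outcome of finitely many shuffles and choices of cards. From $h$ until Alice's answer, his moves are computable from $N$ and the course of play. So $\mu_N(w)$ is a sum, over an enumerable set of finite histories, of products of rational numbers and values of $\sigma$. It can therefore be approximated from below with oracle $A$, uniformly in $N$ and $w$.

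Fix a rational $\delta$ with $0<\delta\le\varepsilon p_h$, and let

$$S_N=\{w\in\{0,1\}^N:\mu_N(w)>\delta\}.$$

These sets are uniformly enumerable in $A$ and have fewer than $1/\delta$ elements. By Lemma 9, some $N$ has $\mu_N(H{\restriction}N)\le\delta$. Bob names this $N$. Different views $h$ are mutually exclusive, so Alice answers correctly with probability at most $\sum_h\varepsilon p_h\le\varepsilon$.

If $\sigma$ is pure, let $S_N$ instead be the set of all answers of length $N$ that she can give after $h$. No chance event occurs during the combat, so each of the finitely many histories that agree with $h$ contributes at most one. Lemma 9 gives an $N$ for which all these answers are wrong, and Bob wins with certainty. ∎

*Proof of Theorem 3.* Since $\mathcal O$ is $\Pi^1_1$, there are uniformly computable trees $V_n$ such that $n\in\mathcal O$ exactly when $V_n$ has no infinite path [11]. Let the referee $\rho_n$ keep asking F for numbers, and return "L wins" once the sequence leaves $V_n$.

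Let Bob build the board for $\rho_n$ against a safe $A$-computable strategy $\sigma$. By Lemma 6, the decisive combat is reached with probability 1.

If $n\in\mathcal O$ and Alice is the follower, she either forfeits or leaves the tree, and Bob wins. Since $\sigma$ is safe, she is the follower with probability zero.

If $n\notin\mathcal O$ and Alice is the leader, Bob can follow an infinite path, so that no verdict is reached. She either stops and loses by Lemma 8(a), or ticks for ever and forfeits under case 3 or 4 of the convention. So she is the leader with probability zero.

Bob's play before the combat is computable from $n$. With oracle $A$, we can therefore search for a finite history of positive probability that reaches the decisive combat. Alice leads in this history exactly when $n\in\mathcal O$. ∎

## 5 Playability in the Real World

Both decks have the standard size, and the argument covers every shuffle and every legal response by the opponent. They are designed for each other and would do badly against ordinary Legacy decks. The card interactions have been checked by hand, not in a rules engine.

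The absence of a time limit is essential. Bob's board has tens of thousands of tokens, and the register $E$ needs far more counters than that. His winning reply also depends on Alice's strategy, and we do not claim that it is computable.

The loop convention is needed too. If endless ticking were a draw, Alice could neutralise our board by taking the leader's side and never stopping. Theorem 2 uses the convention only to make her stop creating tokens with Turntimber Ranger. Theorem 3 uses more. The rules make the active player break a loop that both players maintain when a game state recurs, and case 4 extends this to sequences in which no state recurs.

## 6 Conclusions and Future Work

In untimed play under the loop convention, there is a drawn matchup of legal decks in which Bob can beat every hyperarithmetic strategy with probability arbitrarily close to 1, at no risk to himself. Building a computer can thus be optimal play, and the opponent may have no way to avoid it.

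We leave three questions open.

1. What is the exact complexity of Alice's safe strategies? We prove only lower bounds.
2. Is there a matchup that one player can win with certainty, but not by any hyperarithmetic strategy?
3. Does Theorem 2 hold for some pair of decks when every infinite play is a draw?
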